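# Outlier-Robust Phase Retrieval in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a unit vector $x\in\mathbb R^d$ from Gaussian intensity measurements $y_i=\langle a_i,x\rangle^2$ when an adversary replaces a constant fraction of the pairs $(a_i,y_i)$. Known algorithms lose polylogarithmic factors in both sample size and running time. We show that $n=O(d)$ samples suffice for every accuracy $\Delta$, and we give a word-RAM algorithm with running time
$$O\Big(nd\Big(1+\log(1/\Delta)\,\frac{\log\log d}{\log d}\Big)\Big).$$
This is linear in the input size for all $\Delta\ge d^{-1/\log\log d}$, and it is $O(nd\log\log d)$ for $\Delta=1/\mathrm{poly}(d)$. We know of no earlier algorithm this fast even for uncorrupted data. The main ingredient is a spectral outlier filter whose total cost is that of a constant number of matrix-vector products.

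## 1 Introduction

Phase retrieval asks for a signal $x$, up to sign, given sampling vectors $a_i$ and intensities $\langle a_i,x\rangle^2$. It models instruments that record magnitudes and lose phases. For Gaussian sampling vectors, $O(d)$ samples suffice, and a spectral method followed by gradient descent reaches accuracy $\Delta$ after $O(\log(d/\Delta))$ matrix-vector products [6]. Planted sampling vectors can derail the spectral step. This led [1] and [5] to study an adversary who rewrites both parts of a sample. We use that adversary, and we also allow a small error in every measurement.

**Definition 1.1 (Corrupted Samples).** Let $\bar a_1,\dots,\bar a_n$ be independent $\mathcal N(0,I_d)$ vectors and let $\|x\|=1$. A list $(a_i,y_i)_{i\in[n]}$ is *$(\epsilon,\eta)$-corrupted* if there is a set $G\subseteq[n]$ with $|G|\ge(1-\epsilon)n$ such that $a_i=\bar a_i$ and $y_i\ge0$ for $i\in G$, and
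$$\frac1n\sum_{i\in G}\big(\sqrt{y_i}-|\langle a_i,x\rangle|\big)^2\le\eta^2 .$$
The set $G$, the errors and the remaining pairs may depend arbitrarily on $x$ and all the $\bar a_i$.

**Problem 1.2 (Outlier-Robust Phase Retrieval).** Given corrupted samples and $\Delta>0$, find $z$ with $\mathrm{dist}(z,x):=\min\{\|z-x\|,\|z+x\|\}\le\Delta$.

The main theorem of [1] solves this problem for $\eta=0$ and a small constant $\epsilon$. It uses $n=\widetilde O(d\log^2(1/\Delta))$ samples and $\widetilde O(nd)$ time, which is optimal up to polylogarithmic factors. Its authors ask whether the dependence on $\Delta$ can be removed from the sample size. We ask for more:

> *Can outlier-robust phase retrieval be solved from $O(d)$ samples, within a constant factor of the time needed to read them?*

At this resolution the machine model matters, because unit-cost arithmetic on unbounded numbers can hide a great deal of work. We use the standard randomized word RAM with words of $\Theta(\log(d/\Delta))$ bits. Reading an input number takes unit time. It returns the number truncated toward zero to a fixed-point word, or a flag if the number is too large.

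### 1.1 Our Results

**Theorem 1.3 (Main).** *There are universal constants $\epsilon_0,c_0,C_0,d_0>0$ and a randomized algorithm with the following property. Let $d\ge d_0$ and $n=C_0d$. With probability at least $1-e^{-d}$ over $\bar a_1,\dots,\bar a_n$, the following holds for every unit vector $x$, every $\Delta\in(0,1/2]$ and every $(\epsilon_0,c_0\Delta)$-corrupted input. The algorithm runs in time*
$$O\Big(nd\Big(1+\log(1/\Delta)\,\frac{\log\log d}{\log d}\Big)\Big)$$
*and, with probability at least $0.99$ over its own coins, outputs $z$ with $\mathrm{dist}(z,x)\le\Delta$.*

| | Samples | Time, $\Delta\ge d^{-1/\log\log d}$ | Time, $\Delta=1/\mathrm{poly}(d)$ |
|---|---|---|---|
| [6], no outliers | $O(d)$ | $O(d^2\log d)$ | $O(d^2\log d)$ |
| [1, Theorem 1.4] | $\widetilde O(d\log^2(1/\Delta))$ | $d^2\,\mathrm{polylog}(d)$ | $d^2\,\mathrm{polylog}(d)$ |
| Theorem 1.3 | $O(d)$ | $O(d^2)$ | $O(d^2\log\log d)$ |

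The sample size has the optimal order for every $\Delta$, which answers the question of [1]. For constant $\Delta$ the running time is also optimal: Appendix B shows that any algorithm with the guarantee of Theorem 1.3 must read $\Omega(d^2)$ entries.

The theorem also covers two situations that [1] does not. The signal may be chosen after the sampling vectors are drawn, and every measurement may be noisy. As in [1], $\epsilon_0$ is a small unspecified constant. Our constants are far from practical, and we have not tried to improve them.

### 1.2 Our Approach and Techniques

**Step 1: Linear-Time Filtering.** We first delete a few samples so that the surviving outliers have a small second moment in every direction. Nearly-linear time filters work in polylogarithmically many rounds. In each round they apply a high-degree polynomial of the current second moment matrix to random vectors, and they delete samples with large projections on the resulting *probes*. Two ideas remove the overhead.

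First, we do not compute each probe from scratch. We start a batch of probes together and use up one per round. After each round we multiply the others *once* by the current shifted second moment matrix $K$, divided by a threshold $\mu$. Deleting samples only decreases $K$ in the Loewner order. We use this to show that the covariance $\Pi$ of the probes always satisfies $\Pi\succeq K-\mu I$. The deletions also make $\operatorname{tr}\Pi$ decay geometrically. As a result, $O(\log d)$ rounds suffice in total, each with a batch of $O(\log d)$ vectors.

Second, this process tolerates very low precision. The data can be rounded to $O(1)$ bits per entry, and the whole batch to $O(\log d)$ bits per coordinate. Table lookups then perform a round in time $O(nd/\log d)$. Such coarse rounding could destroy the anticoncentration of the probes. We prevent this by adding, before every rounding, Gaussian noise that dominates the rounding error. The extra noise only increases $\Pi$, so the invariant survives.

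**Step 2: Spectral Initialization.** After filtering, the ordinary power method on the rounded data finds a point close to $\pm x$. Its $O(\log d)$ steps cost $O(nd)$ in total.

**Step 3: Multi-Precision Refinement.** The initial point reveals most of the lost signs. What remains is a linear regression problem with a few wrong labels. A clipped gradient step at constant precision gains one bit of accuracy. We arrange these steps in a binary recursion in which precise residuals are computed only rarely.

### 1.3 Related and Prior Works

**Outlier-Robust Phase Retrieval.** Corruption of both $a_i$ and $y_i$ was studied in [1] and by Buna and Rebeschini [5]. Das and Batra [7] handle heavy-tailed noise of variance $\sigma^2$ with $\widetilde O(d)$ samples in polynomial time. Das, Chatterjee and Batra [8] obtain time $\widetilde O(nd)$ and treat other link functions. Those two works reach error $O(\sigma\sqrt\epsilon)$ for mean-zero noise. That guarantee is incomparable with ours, which concerns adversarial noise.

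**Fast Filters.** Randomized spectral filtering is a standard tool [9]. Dong, Hopkins and Li [12] made it run in nearly-linear time. The second moment filter of Jambulapati, Li, Schramm and Tian [13] takes time $O(nd\log^4n)$. Closest to ours are the filters of Diakonikolas, Kane, Pensia and Pittas [10, 11], which draw probes from powers of a (shifted) second moment matrix and recompute them in every round. Adil and Saranurak [3] study the power method for decreasing sequences of matrices in a dynamic setting. The idea of filtering the covariates once, and then running a method that is robust only to bad labels, is due to Pensia, Jog and Loh [16]. That idea is what frees our sample size from $\Delta$.

**Low-Precision Linear Algebra.** Table lookup for matrix products goes back to the Four Russians method [4]. We use the factorization behind the mailman algorithm of Liberty and Zucker [15]. Williams [19] saves two logarithmic factors over finite semirings, with superlinear preprocessing. Random rounding as a spectral approximation is due to Achlioptas and McSherry [2]. Our recursion follows the binary cascade refinement of Kiełbasiński [14]. Spectral initialization from thresholded intensities appears in [18].

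## 2 Preliminary and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The matrices $A$ and $\bar A$ have rows $a_i$ and $\bar a_i$. A subscript $J\subseteq[n]$ restricts a matrix or vector to the rows in $J$. For $g\sim\mathcal N(0,1)$, put
$$\tau(s)=\mathbf 1\{s>1\}-\Pr[|g|>1],\qquad \kappa=\mathbb E\big[\mathbf 1\{|g|>1\}(g^2-1)\big]=\sqrt{2/(\pi e)}\approx0.48 .$$
Let $k$ be the largest power of two with $k\le10^{-3}\ln d$. Split the coordinates into *blocks* of $k$ consecutive coordinates, padding the last block with zeros.

**Constants.** Let $\delta>0$ be a universal constant, small enough for Sections 5 and 6. The constants hidden in the error bounds of those sections do not depend on $\delta$. Let $\gamma$ be the largest power of two with $\gamma\le2^{-280}\delta$, and set
$$\alpha=(\gamma/14)^2,\qquad \epsilon_0=\zeta=\gamma\alpha/4,\qquad c_0=\delta^2 .$$
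Finally, take the integer $C_0$ and then $d_0$ sufficiently large. The three lemmas of this section are proved in Appendix A.

**Gaussian Samples.** We need only the following properties of $\bar A$.

**Lemma 2.1 (Regularity).** *With probability at least $1-e^{-d}$, the following hold for all unit vectors $x$.*

- **(G1)** $\|\frac1n\bar A^\top\bar A-I\|\le\zeta$.
- **(G2)** *If $\zeta\le\beta\le1$ and $|J|\le\beta n$, then $\|\bar A_J\|^2\le4\sqrt\beta\,n$.*
- **(G3)** *An interval of length $\ell$ contains at most $(\ell+2\zeta)n$ of the numbers $|\langle\bar a_i,x\rangle|$.*
- **(G4)** $\big\|\frac1n\sum_i\tau(|\langle\bar a_i,x\rangle|)\,\bar a_i\bar a_i^\top-\kappa xx^\top\big\|\le5\sqrt\zeta$.
- **(G5)** *At most $\zeta n$ rows of $\bar A$ have a block of squared norm above $10\ln d$.*

**Reading the Input.** We read every number to accuracy $(\Delta/d)^{10}$. If a row, as read, has a flagged entry or a block of squared norm above $10\ln d$, we replace that row of $A$ by zero and remove its index from $G$. By (G5), we still have $|G|\ge(1-2\zeta)n$.

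We also compute $\psi_i\approx\sqrt{y_i}$ by bisection, after clamping $y_i$ to $[0,d^2]$. This takes time $O(n\log(d/\Delta))$. Clamping does not affect $G$, because $\sqrt{y_i}=O(\sqrt d)$ there. Hence
$$\frac1n\sum_{i\in G}\big(\psi_i-|\langle a_i,x\rangle|\big)^2\le(2c_0\Delta)^2. \tag{1}$$

**Fast Products.** The first lemma exploits a low-precision matrix. The second exploits low-precision vectors.

**Lemma 2.2 (Rounded Copies).** *In time $O(nd)$ one can build, for every power of two $b\le k$, a matrix $A^{(b)}$ with entries in $2^{-b}\mathbb Z$ and a factorization $A^{(b)}=SQ$ of the following form.*

- *The coordinates are split into $p=\Theta(bd/\log d)$ chunks of size at most $k$.*
- *$Q$ has $O(d^{1.1})$ rows, each supported on one chunk.*
- *$S$ is a $0/1$ matrix with $p$ ones per row. For each chunk, row $i$ of $S$ selects a row of $Q$ equal to the restriction of row $i$ of $A^{(b)}$ to that chunk.*

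*An exact product with $A^{(b)}$ or its transpose takes time $O(ndb/\log d)$. With probability at least $1-e^{-d}$, we have $\|A^{(b)}-A\|\le C2^{-b}\sqrt n$ for all $b$, where $C$ is an absolute constant. In that case, for $1\le m\le9\log_2(d/\Delta)$, the products $Av$ and $A^\top v$ can be computed to error $2^{-m}\sqrt n\,\|v\|$ in time $O(nd\min\{1,m/\log d\})$.*

**Lemma 2.3 (Batched Products).** *Let $S$ be a $0/1$ matrix with $O(d^{1.1})$ rows and columns, given by the list of its ones. Let $V$ be a matrix of word-sized integers with $T=O(\log d)$ columns. Then $SV$ can be computed in time*
$$O\bigg(d^{1.5}+\sum_{(i,e):\,S_{ie}=1}\Big(1+\frac1{\log d}\sum_{s=1}^T\log(2+V_{es}^2)\Big)\bigg).$$

## 3 Outlier-Robust Phase Retrieval

We state one lemma for each step and then deduce the main theorem. From here through Section 6 we assume that the events of Lemmas 2.1 and 2.2 hold. Call a set $R\subseteq[n]$ *filtered* if
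$$|R\cap G|\ge(1-\delta)n\qquad\text{and}\qquad\|A_{R\setminus G}\|^2\le\delta n .$$
By (G1), a filtered set satisfies $\|A_R\|^2\le2n$.

**Lemma 3.1 (Linear-Time Filtering).** *In time $O(nd)$ one can compute a set $R$ that is filtered with probability at least $0.995$.*

**Lemma 3.2 (Spectral Initialization).** *Given a filtered set, in time $O(nd)$ one can compute $z_0$ such that $\mathrm{dist}(z_0,x)=O(\sqrt\delta)$ with probability $1-O(1/d)$.*

**Lemma 3.3 (Multi-Precision Refinement).** *Given a filtered set and $z_0$ with $\mathrm{dist}(z_0,x)=O(\sqrt\delta)$, one can compute $z$ with $\mathrm{dist}(z,x)\le\Delta$ in time $O\big(nd\log(1/\Delta)\frac{\log\log d}{\log d}\big)$.*

*Proof of Theorem 1.3.* The event of Lemma 2.1 depends only on $\bar A$. Fix $\bar A$ in this event, and fix any $x$, $\Delta$ and corrupted input. Read the input, build the rounded copies, and apply Lemmas 3.1, 3.2 and 3.3 in turn to the same samples. Stop if a number overflows or the stated time bound is exceeded. The running times add up to the claimed bound. The failure probability is at most $e^{-d}+0.005+O(1/d)\le0.01$. ∎

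## 4 Linear-Time Filtering

This section proves Lemma 3.1. Let $\tilde A=A^{(b)}=SQ$, with rows $\tilde a_i$, where $b$ is a constant large enough that $\|\tilde A-A\|\le\gamma\sqrt n/8$. Thus $S$ has $p=\Theta(d/\log d)$ ones per row. For $R\subseteq[n]$ define
$$H(R)=\tfrac1n\tilde A_R^\top\tilde A_R,\qquad K(R)=H(R)-(1-\gamma)I,\qquad W(R)=H(R\setminus G).$$
All three matrices decrease in the Loewner order as $R$ shrinks.

Call $R$ *large* if $|R|\ge(1-\alpha)n$. Then $R\cap G$ omits at most $2\alpha n$ indices. By (G1) and (G2),
$$\big\|\tfrac1nA_{R\cap G}^\top A_{R\cap G}-I\big\|\le\zeta+4\sqrt{2\alpha}\le\gamma/2 .$$
Replacing $A$ by $\tilde A$ changes this matrix by at most $\gamma/2$. So every large $R$ satisfies
$$\|H(R\cap G)-I\|\le\gamma,\qquad 0\preceq W(R)\preceq K(R)\preceq W(R)+2\gamma I. \tag{2}$$

**Noisy Products.** Fix $\theta\in(0,1]$. For $s>0$, define a randomized quantizer, applied independently to each coordinate:
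$$\mathcal D_s(f)=\theta s\Big\lfloor\frac{f+s\xi}{\theta s}+\upsilon\Big\rfloor=:f+s(\xi+\rho),\qquad \xi\sim\mathcal N(0,1),\quad\upsilon\sim\mathrm{Unif}[0,1).$$
The rounding error $\rho$ satisfies $|\rho|\le\theta$ and has mean zero over $\upsilon$.

For a sequence of calls, collect the Gaussians in a vector $\xi$ and the rounding errors in a vector $\rho$. Conditionally on $\xi$, the coordinates of $\rho$ are martingale differences in the order in which they were generated. Therefore
$$\mathbb E[\rho\mid\xi]=0,\qquad\mathbb E[\rho\rho^\top]\preceq\theta^2I,\qquad\mathbb E[(\xi+\rho)(\xi+\rho)^\top]\preceq2I. \tag{3}$$

Let $P$ be the diagonal projection onto the indices in $R$. Given a power of two $\sigma$, let $\sigma'$ be the largest power of two with $\sigma'\le\sigma/\sqrt p$. Define
$$\mathrm{Mult}(u)=\tfrac1n\,Q^\top S^\top P\,\mathcal D_\sigma\big(PS\,\mathcal D_{\sigma'}(Qu)\big).$$

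**Lemma 4.1.** *Write $H=H(R)$.*

*(a) We have $\mathrm{Mult}(u)=Hu+N(\xi+\rho)$, where $\xi$ and $\rho$ come from the two quantizer calls. The matrix $N$ depends only on $R$ and $\sigma$, and $\|N\|_F^2\le2\sigma^2\|H\|$.*

*(b) One can apply $\mathrm{Mult}$, with independent randomness, to $T=O(\log d)$ vectors $u_1,\dots,u_T$ in expected time*
$$O\bigg(\frac{nd}{\log d}\Big(1+\frac1{\log d}\sum_{s=1}^T\log\frac{2+\|H\|\|u_s\|^2/\sigma^2}{\theta^2}\Big)\bigg).$$

*Proof.* (a) Expanding the definition gives $N=\frac1n\tilde A^\top P\,[\,\sigma'S,\ \sigma I\,]$. Since $\|P\tilde A\|^2=n\|H\|$ and $\|S\|_F^2=np$,
$$\|N\|_F^2\le\frac{\|H\|}{n}\big(\sigma'^2np+\sigma^2n\big)\le2\sigma^2\|H\|.$$

(b) The products with $Q$ and $Q^\top$ and the quantizer calls take time $d^{1.1}\mathrm{polylog}(d)$. For the products with $PS$ and $S^\top P$, divide the quantized vectors by their grid sizes $\theta\sigma'$ and $\theta\sigma$, and apply Lemma 2.3 to the resulting integers.

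Consider one vector $u$, and let $u_{[c]}$ be $u$ with the coordinates outside chunk $c$ set to zero. Then
$$\sum_{(i,e):\,(PS)_{ie}=1}(Qu)_e^2=\sum_c\|P\tilde Au_{[c]}\|^2\le n\|H\|\|u\|^2 .$$
By (3), the first quantizer adds at most $2\sigma'^2$ to each expected square. The output of the second quantizer has expected squared norm at most $n\|H\|\|u\|^2+4n\sigma^2$, and each of its coordinates is used at most $p$ times.

Recall that $\sigma'^2\ge\sigma^2/(4p)$. In both products, the expected sum of the squared integers over the ones of the matrix is therefore at most
$$4np\,\theta^{-2}\big(1+\|H\|\|u\|^2/\sigma^2\big).$$
There are at most $np=O(nd/\log d)$ ones. Concavity of the logarithm gives the claim. ∎

**Algorithm 1: Linear-Time Filter**

1. Set $R\leftarrow[n]$ and $j\leftarrow\lceil\log_2d\rceil$.
2. While $j\ge24$, run the following *stage*.
   - Set $\lambda=2^j$, $\mu=\gamma\lambda^{11}$, $\theta=\lambda^{-6}$ and $T=1+\lceil\log_\lambda(d^3/\gamma)\rceil$.
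   - Draw independent probes $u_1,\dots,u_T\in\mathbb R^d$, each distributed as $\mathcal D_{\lambda^6}(0)$.
   - For rounds $t=1,\dots,T$:
     - *Prune.* While $u_t^\top H(R)u_t>(1+3\gamma)\|u_t\|^2$, delete a random $i\in R$, chosen with probability proportional to $\langle\tilde a_i,u_t\rangle^2$. Give up if $R$ stops being large.
     - *Advance.* Let $\phi_t=d\lambda^{13-t}$, and let $\sigma$ be the largest power of two with $\sigma^2\le\gamma^2\phi_t$. For all $s>t$, in one batch, set $u_s\leftarrow\big(\mathrm{Mult}(u_s)-(1-\gamma)u_s\big)/\mu$.
   - Set $j\leftarrow\lceil(11j+1)/12\rceil$.
3. Return $R$.

We first analyze the algorithm with exact random draws and no overflow. We account for both at the end of the section. Note that $T\log\lambda=O(\log d)$ in every stage.

**Lemma 4.2.** *Algorithm 1 gives up with probability at most $e^{-\gamma\alpha n/8}$.*

*Proof.* Just before any deletion, $R$ is large. By (2), the conditional probability that the deleted index lies outside $G$ is at least $1-\frac{1+\gamma}{1+3\gamma}\ge\gamma$. Giving up requires $\lfloor\alpha n\rfloor+1$ deletions. At most $2\zeta n=\gamma\alpha n/2$ of them can lie outside $G$. Comparison with a binomial variable and the Chernoff bound finish the proof. ∎

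The next lemma is the core of the analysis.

**Lemma 4.3 (One Stage).** *Suppose a stage starts with a large set $R_0$ such that $\|K(R_0)\|\le\gamma\lambda^{12}$. The probability that the stage is completed with $\|K(R)\|>2\gamma\lambda^{11}$ is at most $d^{-2}$. Its expected running time is $O(nd/\log\lambda)$.*

*Proof.* Condition on everything before the stage. Let $R_t$ be the set after pruning in round $t$. Write $K_t=K(R_t)$ and $W_t=W(R_t)$, and let $N_t$ be the matrix of Lemma 4.1 for that round. Let $\mathcal E_t$ be the event that the algorithm has not given up by the end of round $t$. On $\mathcal E_t$, (2) and monotonicity give
$$0\preceq W_t\preceq K_t\preceq K_{t-1}\preceq\gamma\lambda^{12}I,\qquad\|H(R_t)\|\le\lambda^{12}. \tag{4}$$

*The law of a probe.* Let $\mathcal F_t$ be generated by the random draws of probes $1,\dots,t$ and of the first $t$ pruning steps. The sets $R_1,\dots,R_t$ are $\mathcal F_t$-measurable. The draws of later probes are independent of $\mathcal F_t$. Define
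$$M_1=\lambda^6I,\qquad M_{t+1}=\mu^{-1}[\,K_tM_t,\ N_t\,],\qquad\Pi_t=M_tM_t^\top .$$
Off $\mathcal E_t$, set $M_{t+1}$ and the remaining probes to zero.

By Lemma 4.1(a), at the start of round $t$ every probe $u_s$ with $s\ge t$ has the form $M_t(\xi+\rho)$. Here $\xi$ and $\rho$ collect that probe's own Gaussians and rounding errors. Conditionally on $\mathcal F_{t-1}$, the matrix $M_t$ is fixed, $\xi$ is standard Gaussian, and (3) holds. In particular,
$$\mathbb E\big[\|u_s\|^2\mid\mathcal F_{t-1}\big]\le2\operatorname{tr}\Pi_t. \tag{5}$$

*The invariant.* We claim that on $\mathcal E_t$,
$$\Pi_{t+1}\succeq K_t-\mu I. \tag{6}$$
For $t=0$ this holds because $\Pi_1=\lambda^{12}I$. If it holds for $t-1$, then $\Pi_t\succeq K_{t-1}-\mu I\succeq K_t-\mu I$. Hence
$$\Pi_{t+1}\succeq\mu^{-2}K_t\Pi_tK_t\succeq\mu^{-2}K_t(K_t-\mu I)K_t\succeq K_t-\mu I .$$
In the last step the difference is $\mu^{-2}(K_t-\mu I)^2(K_t+\mu I)$, which is positive semidefinite because $K_t\succeq0$.

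*The trace decays.* Condition on $\mathcal F_{t-1}$ and assume $\mathcal E_{t-1}$. Put $q_i=\tilde a_i^\top\Pi_t\tilde a_i$ and $c=\lambda^{-4}$. Let $Z_i$ be the indicator of the event $|\langle\tilde a_i,u_t\rangle|<c\sqrt{q_i}$.

If $q_i=0$ then $Z_i=0$. Otherwise, $\langle\tilde a_i,M_t\xi\rangle\sim\mathcal N(0,q_i)$, while $\langle\tilde a_i,M_t\rho\rangle$ has second moment at most $\theta^2q_i$. So
$$\mathbb E Z_i\le\Pr[|g|\le2c]+\theta^2/c^2\le3c .$$

For every $i$ we have $q_i\le c^{-2}\langle\tilde a_i,u_t\rangle^2+q_iZ_i$. Summing over $R_t\setminus G\subseteq R_{t-1}\setminus G$ gives
$$\operatorname{tr}(W_t\Pi_t)\le c^{-2}\,u_t^\top W_tu_t+\frac1n\sum_{i\in R_{t-1}\setminus G}q_iZ_i .$$
On $\mathcal E_t$, the stopping rule of the pruning loop and (2) give $u_t^\top W_tu_t\le4\gamma\|u_t\|^2$. By (5) and $W_{t-1}\preceq\gamma\lambda^{12}I$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_t}\operatorname{tr}(W_t\Pi_t)\mid\mathcal F_{t-1}\big]\le\big(8\gamma c^{-2}+3c\gamma\lambda^{12}\big)\operatorname{tr}\Pi_t=11\gamma\lambda^8\operatorname{tr}\Pi_t .$$

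On $\mathcal E_t$, (2) and (4) give $K_t^2\preceq\gamma\lambda^{12}K_t\preceq\gamma\lambda^{12}(W_t+2\gamma I)$. Lemma 4.1(a) gives $\|N_t\|_F^2\le2\gamma^2\phi_t\lambda^{12}$. Since $\mu^2=\gamma^2\lambda^{22}$, we obtain
$$\mathbb E\operatorname{tr}\Pi_{t+1}\le13\lambda^{-2}\,\mathbb E\operatorname{tr}\Pi_t+2\lambda^{-10}\phi_t .$$
We have $\operatorname{tr}\Pi_1=\phi_1$, $\phi_{t+1}=\phi_t/\lambda$ and $\lambda\ge15$. By induction,
$$\mathbb E\operatorname{tr}\Pi_t\le\phi_t\qquad(1\le t\le T+1). \tag{7}$$

*Failure probability.* If $\mathcal E_T$ holds and $\|K_T\|>2\mu$, then (6) forces $\operatorname{tr}\Pi_{T+1}>\mu$. By (7) and Markov's inequality, this has probability at most $\phi_{T+1}/\mu=d\lambda^{1-T}/\gamma\le d^{-2}$.

*Running time.* Pruning needs one product $\tilde Au_t$, which takes time $O(nd/\log d)$. The deletions take time $O(n\log n)$ using a tree of partial sums.

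For the batch, $\sigma^2\ge\gamma^2\phi_t/4$, so (5) and (7) give $\mathbb E\|u_s\|^2/\sigma^2\le8/\gamma^2$. By (4) and Jensen's inequality, each logarithm in Lemma 4.1(b) has expectation $O(\log\lambda)$. Since $T\log\lambda=O(\log d)$, a round takes expected time $O(nd/\log d)$. The stage has $T=O(\log d/\log\lambda)$ rounds. ∎

*Proof of Lemma 3.1.* The bound on the blocks gives $\|\tilde a_i\|^2=O(d)$ for all $i$. So the first stage satisfies the hypothesis of Lemma 4.3.

Let $j'$ be the value that follows $j$. Since $2\cdot2^{11j}\le2^{12j'}$, a successful stage supplies the hypothesis of the next one. Also, $j'\le23j/24$ whenever $j\ge24$. Hence there are $O(\log\log d)$ stages, and the sum of $1/j$ over the stages is $O(1)$.

The expected time spent in stages that satisfy the hypothesis is therefore $O(nd)$. We stop the algorithm after $1000$ times this bound. By Lemmas 4.2 and 4.3, with probability at least $0.999-o(1)$ it returns a large set $R$ with
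$$\|W(R)\|\le\|K(R)\|\le2^{276}\gamma\le\delta/16 .$$
Then $\|A_{R\setminus G}\|\le(\sqrt\delta/4+\gamma/8)\sqrt n\le\sqrt{\delta n}$ and $|R\cap G|\ge(1-2\alpha)n$. So $R$ is filtered.

It remains to check the word size. The parameters $\gamma,\mu,\theta,\sigma,\sigma'$ are powers of two between $d^{-O(1)}$ and $d^{O(1)}$. So $n\,\mathrm{Mult}(u)$ has $O(\log d)$ fractional bits. The scalings in a round add $O(\log\lambda)$ more. Hence every $nu_s$ is represented exactly with $O(\log d)$ fractional bits.

By the second moment bounds above and Markov's inequality, all numbers are at most $d^{O(1)}$ except with probability $o(1)$. The only inexact operations are the $d^{1.1}\mathrm{polylog}(d)$ random draws. Each draw returns an integer, and it can be simulated to total variation distance $d^{-10}$ in $\mathrm{polylog}(d)$ time. These effects add $o(1)$ to the failure probability. ∎

## 5 Spectral Initialization

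*Proof of Lemma 3.2.* Let $Y=\frac1n\sum_{i\in R}\tau(\psi_i)\,a_ia_i^\top$. Let $J$ consist of the indices $i$ for which at least one of the following holds:
$$i\notin R\cap G,\qquad\big|\psi_i-|\langle\bar a_i,x\rangle|\big|>\delta,\qquad\big||\langle\bar a_i,x\rangle|-1\big|\le\delta .$$
Since $R$ is filtered, (1) and (G3) give $|J|\le6\delta n$.

Outside $J$, the terms of $Y$ agree with those of the sum in (G4). Since $|\tau|\le1$, (G2) gives
$$\|Y-\kappa xx^\top\|\le5\sqrt\zeta+\tfrac2n\|\bar A_J\|^2+\tfrac1n\|A_{R\setminus G}\|^2=O(\sqrt\delta).$$
The same bound holds for the matrix $\tilde Y$ obtained by replacing each $a_i$ with $\tilde a_i$.

For small $\delta$, the matrix $\tilde Y$ thus has one eigenvalue in $[0.4,0.6]$, and all its other eigenvalues lie in $[-0.1,0.1]$. Let $v$ be its top unit eigenvector. Projecting the eigenvalue equation onto $x^\perp$ shows that $\mathrm{dist}(v,x)=O(\sqrt\delta)$.

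Draw $w\sim\mathcal N(0,I_d)$. With probability $1-O(1/d)$ we have $|\langle w,v\rangle|\ge1/d$ and $\|w\|\le d$. Let $T=\lceil2\log_2d\rceil$ and $z_0=\tilde Y^Tw/\|\tilde Y^Tw\|$. Then $\mathrm{dist}(z_0,v)=O(d^24^{-T})=O(d^{-2})$.

Each product with $\tilde Y$ takes time $O(nd/\log d)$ by Lemma 2.2, so the total time is $O(nd)$. It suffices to keep $O(\log d)$ bits, because $\|\tilde Y\|\le1$ and $\|\tilde Y^Tw\|\ge0.4^T/d=d^{-O(1)}$. ∎

## 6 Multi-Precision Refinement

This section proves Lemma 3.3. Replacing $x$ by $-x$ if needed, assume $\|z_0-x\|=O(\sqrt\delta)$. We first restore most of the signs.

**Lemma 6.1.** *In time $O(nd/\log d)$ one can compute $r^0\in\mathbb R^n$ with the following property. There is a set $\Gamma\subseteq R\cap G$ such that $|\Gamma|\ge(1-O(\delta^{1/3}))n$ and $\|(r^0-Ax)_\Gamma\|\le2c_0\Delta\sqrt n$.*

*Proof.* Use Lemma 2.2 to compute $f$ with $\|f-Az_0\|\le\delta\sqrt n$, and set $r^0_i=\operatorname{sign}(f_i)\,\psi_i$. By (G1), $\|(f-Ax)_G\|^2=O(\delta n)$.

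Let $\Gamma$ be the set of $i\in R\cap G$ with $|\langle a_i,x\rangle|>\delta^{1/3}$ and $|f_i-\langle a_i,x\rangle|\le\delta^{1/3}$. By (G3) and Markov's inequality, $\Gamma$ omits $O(\delta^{1/3}n)$ indices. The signs are correct on $\Gamma$, so (1) gives the error bound. ∎

The algorithm does not know $\Gamma$. Let $\operatorname{clip}$ denote coordinatewise projection onto $[-128,128]$.

**Algorithm 2: $\mathrm{Solve}(r,m)$**

- If $m=1$:
  1. Set $c_i=\operatorname{clip}(r_i)$ for $i\in R$, and $c_i=0$ otherwise.
  2. Return $\frac1nA^\top c$, computed to error $1/4$ with $O(\log d)$ fractional bits.
- If $m\ge2$:
  1. Set $m_1=\lfloor m/2\rfloor$, $m_2=m-m_1$ and $h_1=\mathrm{Solve}(r,m_1)$.
  2. Compute $f$ with $\|f-Ah_1\|\le4^{-m}\sqrt n/4$.
  3. Return $h_1+2^{-m_1}\,\mathrm{Solve}\big(2^{m_1}(r-f),\,m_2\big)$.

**Lemma 6.2.** *Let $\nu(m)=2^{-m}/8+4^{-m}/4$. If $\|h\|\le1$ and $\|(r-Ah)_\Gamma\|\le\nu(m)\sqrt n$, then $\|\mathrm{Solve}(r,m)-h\|\le2^{-m}$.*

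*Proof.* We use induction on $m$. For $m=1$ we have $\nu(1)=1/8$. Write
$$\begin{aligned}\tfrac1nA^\top c-h={}&\big(\tfrac1nA_\Gamma^\top A_\Gamma-I\big)h+\tfrac1nA_\Gamma^\top\big(\operatorname{clip}(A_\Gamma h)-A_\Gamma h\big)\\&+\tfrac1nA_\Gamma^\top\big(c_\Gamma-\operatorname{clip}(A_\Gamma h)\big)+\tfrac1nA_{R\setminus\Gamma}^\top c_{R\setminus\Gamma}.\end{aligned}$$
We bound the four terms in order.

1. The first has norm $O(\delta^{1/6})$ by (G1) and (G2).
2. The second involves only the set $J=\{i\in\Gamma:|\langle a_i,h\rangle|>128\}$. By (G1), $|J|\le2n/128^2$. By (G2), the term has norm at most $\|A_J\|^2/n\le4\sqrt2/128<0.05$.
3. Clipping is $1$-Lipschitz, so the third has norm at most $\sqrt{1+\zeta}/8<0.13$.
4. The fourth has norm at most $\frac1n\|A_R\|\cdot128\sqrt{|R\setminus\Gamma|}=O(\delta^{1/6})$.

For small $\delta$ the sum is at most $1/4$. Together with the computation error, this proves the case $m=1$.

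Let $m\ge2$. Since $\nu(m)\le\nu(m_1)$, induction gives $\|h_1-h\|\le2^{-m_1}$. Put $h'=2^{m_1}(h-h_1)$ and $r'=2^{m_1}(r-f)$. Then $\|h'\|\le1$ and
$$\frac{\|(r'-Ah')_\Gamma\|}{\sqrt n}\le2^{m_1}\Big(\frac{2^{-m}}8+\frac{4^{-m}}2\Big)=\frac{2^{-m_2}}8+\frac{2^{-m_1}4^{-m_2}}2\le\nu(m_2).$$
By induction, the second call returns $h'$ to error $2^{-m_2}$. The final error is at most $2^{-m_1-m_2}=2^{-m}$. ∎

*Proof of Lemma 3.3.* Let $m_0=\lceil\log_2(1/\Delta)\rceil$ and output $z=\mathrm{Solve}(r^0,m_0)$. We have $2c_0\Delta\le\Delta/16\le\nu(m_0)$. So Lemmas 6.1 and 6.2, with $h=x$, give $\|z-x\|\le\Delta$.

Each call performs one product. At a leaf, $\|c\|\le128\sqrt n$, so Lemma 2.2 with precision parameter $10$ suffices. At any other node, $\|h_1\|\le2$, so the parameter $2m+3$ suffices. A call with argument $m$ therefore costs $O(nd\min\{1,m/\log d\})$, excluding its subcalls.

There are $O(m_0/\log d)$ calls with $m>\log d$, and each costs $O(nd)$. The other calls lie in $O(\log\log d)$ levels of the recursion tree. The arguments in one level sum to at most $m_0$, so each such level costs $O(ndm_0/\log d)$. This gives the claimed running time.

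Along any branch the rescalings multiply to at most $2^{m_0}$. Every output has $m_0+O(\log d)$ fractional bits. Hence all numbers fit in $O(1)$ words. ∎

## 7 Conclusions and Future Directions

A constant fraction of arbitrary outliers can be tolerated in phase retrieval with $O(d)$ samples and, for a wide range of accuracies, in linear time. The filter never looks at the intensities, so it may be useful for other regression problems with Gaussian covariates.

Two questions remain open. For $\Delta=1/\mathrm{poly}(d)$, our running time exceeds the input size by a factor $\log\log d$. This factor comes entirely from solving a well-conditioned linear system in Section 6, and we do not know how to avoid it even without outliers. It would also be valuable to have a version of the filter with practical constants.

## A Omitted Proofs in Section 2

We use three standard facts from [17, Theorems 4.6.1, 8.3.23 and 4.4.5].

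- **(F1)** With probability at least $1-2e^{-t^2}$, we have $\|\frac1n\bar A^\top\bar A-I\|=O(s+s^2)$, where $s=(\sqrt d+t)/\sqrt n$.
- **(F2)** For $n$ i.i.d. points and a class of sets of VC dimension $D$, the largest deviation between frequency and probability has expectation $O(\sqrt{D/n})$.
- **(F3)** An $n\times d$ matrix with independent mean-zero entries in $[-1,1]$ has norm $O(\sqrt n+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$.

### A.1 Proof of Lemma 2.1

Property (G1) follows from (F1).

For (G5), Markov's inequality applied to $e^{\chi_k^2/4}$ gives $\Pr[\chi^2_k>10\ln d]\le2^{k/2}d^{-2.5}\le d^{-2}$. So a row has such a block with probability at most $1/d$, and Hoeffding's inequality applies.

Next consider the sets
$$\{a:\ |\langle a,x\rangle|>s,\ \langle a,v\rangle^2>t\},\qquad\|x\|=\|v\|=1,\quad s,t\in\mathbb R .$$
Each is a fixed Boolean combination of four halfspaces, so this class has VC dimension $O(d)$. By (F2) and the bounded differences inequality, all their frequencies are within $\zeta$ of their probabilities.

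For large $C_0$, each of these three events fails with probability at most $e^{-2d}$. Assume that all three hold. Property (G3) follows by taking $t<0$, since the density of $|g|$ is below $1$.

Fix a unit vector $v$ and $M\ge1$, and put $X_i=\langle\bar a_i,v\rangle^2$. Integrating the frequency bound over $t\in[0,M]$ shows that $\frac1n\sum_i\min(X_i,M)$ is within $M\zeta$ of its mean. Also, $\mathbb E(g^2-M)_+\le\mathbb Eg^4/(4M)\le1/M$. Together with (G1), this gives
$$\frac1n\sum_i(X_i-M)_+\le\frac1M+2M\zeta. \tag{8}$$

For (G2), take $M=\beta^{-1/2}$. Then $\frac1n\sum_{i\in J}X_i\le\beta M+1/M+2M\zeta\le4\sqrt\beta$.

For (G4), put $\chi_i=\mathbf 1\{|\langle\bar a_i,x\rangle|>1\}$ and $M=\zeta^{-1/2}$. The same integration shows that $\frac1n\sum_i\chi_i\min(X_i,M)$ is within $\sqrt\zeta$ of its mean. By (8), both $\frac1n\sum_i\chi_i(X_i-M)_+$ and its mean lie in $[0,3\sqrt\zeta]$. So $\frac1n\sum_i\chi_i\bar a_i\bar a_i^\top$ is within $4\sqrt\zeta$ of its mean, which is $\Pr[|g|>1]\,I+\kappa xx^\top$. Combining this with (G1) gives (G4). ∎

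### A.2 Proof of Lemma 2.2

*Rounding.* Let $A'$ be the matrix as read, so that $\|A'-A\|\le\sqrt{nd}\,(\Delta/d)^{10}$. Obtain $A^{(k)}$ from $A'$ by rounding each entry, independently and without bias, to a neighboring point of $2^{-k}\mathbb Z$. Obtain $A^{(b)}$ from $A^{(2b)}$ in the same way, using $b$ random bits per entry.

The grids are nested. Hence the entries of $A^{(b)}-A'$ are independent, have mean zero, and are bounded by $2^{-b}$. Fact (F3) with $t=\sqrt n$ and a union bound over $b$ give the norm estimates.

*Encoding.* At level $b$, split each block into $b$ chunks of $k/b$ coordinates. Encode an entry by its sign, followed by the integer part of its magnitude in unary and the $b$ fractional bits of its magnitude. A block of $A'$ has $\ell_1$ norm at most $\sqrt{10k\ln d}$, and rounding adds at most $1$ per entry. So the code of a chunk has length at most
$$4k+\sqrt{10k\ln d}\le\lfloor0.1\log_2d\rfloor .$$
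Pad all codes to this length.

Let $Q$ have one row for each pair of a chunk position and a code. That row holds the decoded values at that position, or zero if the code is invalid. Then $Q$ has $O(d^{1.1})$ rows. The list of codes of $A^{(b)}$ is exactly the list of ones of $S$.

*Construction time.* Level $k$ is built directly in time $O(nd)$. A code at level $b$ is a function of two codes at level $2b$ and $k$ random bits. We tabulate this function on its at most $d^{0.3}$ inputs. Level $b$ then takes $O(ndb/k)$ lookups, and the sum over $b$ is $O(nd)$.

*Products.* Multiplying through the factorization takes time $O(np+kd^{1.1})=O(ndb/\log d)$. For accuracy $2^{-m}$, use the least power of two $b$ with $C2^{-b}\le2^{-m}$. If this exceeds $k$, then $m=\Omega(\log d)$, and we multiply by $A'$ directly in time $O(nd)$. ∎

### A.3 Proof of Lemma 2.3

Use a prefix-free code in which an integer $v$ has length $O(\log(2+v^2))$. Let $\ell=\lfloor0.1\log_2d\rfloor$.

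Cut each row of $V$ greedily into runs of consecutive entries. A run is either *short*, meaning that its total code length is at most $\ell$, or it is a single entry with a longer code. Any two consecutive runs have total length above $\ell$. So row $e$ has
$$O\Big(1+\frac1{\log d}\sum_s\log(2+V_{es}^2)\Big)$$
runs. The *type* of a short run consists of its two endpoints and its code. There are $O(T^2d^{0.1})$ types.

Keep a counter for each pair of an output row $i$ and a type. For each one $(i,e)$ of $S$, go through the runs of row $e$. For a short run, increment the corresponding counter. For a long entry, add it directly to the output. Each of these actions takes constant time.

Finally, for every counter, add its value times the decoded run to its output row. This step, the initialization of the counters and the encoding of $V$ together take time $d^{1.2}\mathrm{polylog}(d)=O(d^{1.5})$. ∎

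## B A Matching Lower Bound for Constant Accuracy

**Proposition B.1.** *Fix $\eta\in(0,1]$ and let $n=C_0d$. Suppose that for every unit vector $x$, an algorithm given $(0,\eta)$-corrupted samples outputs $z$ with $\mathrm{dist}(z,x)\le1/2$ with probability at least $0.9$. Then it reads $\Omega(d^2)$ entries of $A$ in the worst case.*

*Proof.* Draw $x$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\ell_i=\langle a_i,x\rangle+\eta g_i/2$ with independent standard Gaussians $g_i$, and set $y_i=\ell_i^2$. This input is $(0,\eta)$-corrupted with probability $1-o(1)$. Reveal all the $\ell_i$ for free. They are independent of $x$.

Suppose the algorithm reads $a_{ij}$ after reading the entries $J$ of row $i$. Put
$$t=\ell_i-\sum_{j'\in J}a_{ij'}x_{j'},\qquad v=1-\frac{|J|}d+\frac{\eta^2}4 .$$
Given $x$ and the past, $a_{ij}\sim\mathcal N\big(tx_j/v,\ 1-1/(dv)\big)$. The KL divergence of this law from $\mathcal N(0,1)$ is $O((1+t^2)/d)$. By the chain rule, the mutual information $\mathcal I$ between $x$ and a transcript of at most $q$ reads satisfies
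$$\mathcal I\le O(1/d)\cdot\mathbb E\sum_{\text{reads}}(1+t^2).$$

Imagine that the algorithm goes on to read all the remaining entries. The law of the next value $t-a_{ij}x_j$, given $x$ and the past, depends only on $t$ and $|J|$, because all the $|x_j|$ are equal. So the successive values of $t$ in a row have the same law as under a fixed reading order. Each is therefore $\mathcal N(0,v)$ with $v\le2$.

The expected sum of $(1+t^2)^2$ over all $nd$ reads is thus $O(nd)$. By the Cauchy–Schwarz inequality,
$$\mathcal I=O\big(\sqrt{qnd}/d\big)=O(\sqrt q).$$

On the other hand, $\mathrm{dist}(z,x)\le1/2$ implies $|\langle x,z\rangle|\ge\frac{\sqrt3}2\|z\|>0$. For fixed $z$ this has probability at most $2e^{-3d/8}$ by Hoeffding's inequality. Fano's inequality gives $\mathcal I=\Omega(d)$, and so $q=\Omega(d^2)$. ∎
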